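\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theo}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of the Performance Bound for Iterative Learning MPC with an Invariant Certified Terminal Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the performance bound of Hashimoto, Hashimoto, Kishida, and Takai for iterative learning model predictive control (MPC) with a learned terminal certificate. The bound limits the increase of the discounted cost between two iterations in terms of the Bellman residuals of the certificate. As in the original proof, the certificate is nonnegative, and the terminal set is safe, contains the previous trajectory, and is invariant under the learned policy. We compare the two iterations directly, through finite input sequences of equal length, and obtain the original constant from a single scalar recursion. No value function, stability property, or continuity is used. An example shows that the invariance, which the original proof uses but does not list among its assumptions, cannot be omitted. A second example shows that the stability theorem invoked in that proof does not hold as stated.
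\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odel} predictive control (MPC) plans over a finite horizon and relies on a terminal cost and a terminal set to account for what happens afterwards \cite{Mayne}. When a task is repeated, these terminal components can be learned from earlier executions. The basic question is then whether a new execution can be worse than the preceding one.

Hashimoto, Hashimoto, Kishida, and Takai \cite{HHKT} answer this question for a scheme in which a neural certificate provides both components. Their main result \cite[Theorem~3]{HHKT} bounds the increase of the discounted cost in iteration $j$ by
\[
\frac{\gamma^N(\delta_1^{j,\max}+\delta_2)}{1-\gamma}.
\]
Here, $\gamma$ is the discount factor, $N$ is the horizon, and $\delta_1^{j,\max}$ and $\delta_2$ are one-sided bounds on the Bellman residual of the certificate, at the predicted terminal states and along the previous trajectory, respectively. The setting is that of a common initial state, a nonnegative certificate, and a safe terminal set that contains the previous trajectory and is invariant under the learned policy. This paper gives a simpler proof of that result.

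\textbf{Related works on iterative learning MPC:}
Rosolia and Borrelli \cite{RB} proved that the iteration cost does not increase when the terminal cost is the recorded cost-to-go on previously visited states. The proof in \cite{HHKT} adapts their argument, in which the optimal value of the MPC problem is placed between the two iteration costs. After recursive feasibility, it has four parts. It derives a decrease inequality for the optimal value, sums this inequality along the new trajectory, removes the remainder by a stability theorem, and carries out a second infinite summation along the old trajectory.

\textbf{Related works on performance bounds:}
It is well known that cost bounds can be derived without stability \cite{Survey,GR}. Li \emph{et al.} \cite[Proposition~3.1]{Li} do so for learning MPC by monotonicity of value iteration, when the terminal cost is the exact cost of a base policy. The closest short argument with errors that we know is due to Msaad and McAllister \cite[Lemma~2 and Theorem~1]{MM}. For a different, policy-guided controller, they sum a decrease inequality and discard the nonnegative remainder. Both results compare the controller with the exact cost of a policy. Applied to the scheme of \cite{HHKT}, the latter argument removes the stability step, but the other three parts remain.

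\textbf{Related works on rollout and discounting:}
The ingredients of our proof are classical. Extending a plan by one terminal input is the standard feasibility argument of MPC \cite{Mayne}. Following the cost of an entire trajectory, including the part already executed, comes from the analysis of rollout \cite{BTW,Fortified}. The identity (\ref{append}) below is the one behind potential-based reward shaping \cite{Ng}. It is also known that discounted optimal control need not be stabilizing \cite{Postoyan,Brusse}, which is the mechanism of our second example.

\textbf{Contributions:}
First, in the setting above, we prove the bound of \cite{HHKT} with the same constant by comparing the two iterations directly. We extend one finite input sequence for each iteration, keeping their lengths equal. Both residuals then enter through the same identity with the same weight. One scalar recursion and one limit replace the four parts of the original proof, or the three parts of its shortened version.

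Second, we check the hypotheses by two examples. The first shows that the bound is false if the invariance used in \cite{HHKT} is dropped, even when all numbered assumptions of that paper hold. The second disproves the stability statement \cite[Theorem~2]{HHKT}, on which our proof does not depend.

\section{Preliminaries}
This section fixes the notation and the statement to be proved.

\subsection{System Description}
Consider the system
\begin{align}\label{dynamics}
x_{t+1}=f(x_t,u_t),
\end{align}
with state domain $\mathcal X\subseteq\mathbb R^n$, input set $\mathcal U\subseteq\mathbb R^m$, and unsafe set $\mathcal A\subset\mathcal X$. We are given a stage cost $\ell:\mathbb R^n\times\mathbb R^m\to\mathbb R_{\ge0}$ and a discount factor $0<\gamma<1$.

\subsection{Goal of this paper}
Iteration $j$ is a trajectory $\{x_t^j,u_t^j\}_{t\ge0}$ of (\ref{dynamics}) that starts from the common initial state $x_s$. Iteration $0$ is supplied as data. The performance cost is
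\begin{align}
J^j=\sum_{t=0}^\infty\gamma^t\ell(x_t^j,u_t^j)\in[0,\infty],
\end{align}
which is written $J^j_{0\to\infty}(x_s)$ in \cite{HHKT}. Our goal is to bound $J^j$ in terms of $J^{j-1}$.

We fix $j\ge1$. Let $V=V^{j-1}:\mathcal X\to\mathbb R$ and $\pi=\pi^{j-1}$ be the certificate and the policy learned after iteration $j-1$. The way they are trained plays no role. For a given level $c>0$, the terminal set and the Bellman residual are
\begin{align}
\mathcal S&=\{x\in\mathcal X\mid V(x)\le c\},\\
r(x,u)&=\ell(x,u)+\gamma V(f(x,u))-V(x).
\end{align}

\section{Proposed Method}
We recall the controller in Section~\ref{sec:mpc} and express it in terms of input sequences starting at time zero in Section~\ref{sec:paths}.

\subsection{MPC Formulation}\label{sec:mpc}
Let $N\ge1$. At time $t$, the controller of \cite{HHKT} solves
\begin{subequations}\label{mpc}
\begin{align}
\min\ &\sum_{k=t}^{t+N-1}\gamma^k\ell(x_{k|t},u_{k|t})+\gamma^{t+N}V(x_{t+N|t})\\
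\mathrm{s.t.}\ &x_{t|t}=x_t^j,\quad x_{k+1|t}=f(x_{k|t},u_{k|t}),\\
&x_{k|t}\in\mathcal X\setminus\mathcal A,\quad u_{k|t}\in\mathcal U,\quad x_{t+N|t}\in\mathcal S,
\end{align}
\end{subequations}
where $k=t,\ldots,t+N-1$. The first input of a minimizer is applied as $u_t^j$, and we denote the predicted terminal state of this minimizer by $z_t$. As in \cite{HHKT}, this definition presupposes that the minimum is attained whenever (\ref{mpc}) is feasible. Ties may be broken arbitrarily.

\subsection{Construction of the two paths}\label{sec:paths}
A \emph{path} of length $L$ is a sequence $w=(w_0,\ldots,w_{L-1})\in\mathcal U^L$ whose states $\xi_0=x_s$, $\xi_{k+1}=f(\xi_k,w_k)$ satisfy $\xi_k\in\mathcal X\setminus\mathcal A$ for $k<L$ and $\xi_L\in\mathcal S$. Its cost is
\begin{align}
C(w)=\sum_{k=0}^{L-1}\gamma^k\ell(\xi_k,w_k)+\gamma^LV(\xi_L).
\end{align}
If appending an input $u$ gives another path $(w,u)$, one stage cost is added and the terminal cost is replaced, so that
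\begin{align}\label{append}
C(w,u)=C(w)+\gamma^L r(\xi_L,u).
\end{align}

Suppose that the controller has run up to time $t$, and let $\mathcal P_t$ be the set of paths of length $t+N$ that begin with $u_0^j,\ldots,u_{t-1}^j$. These are exactly the applied inputs followed by a feasible solution of (\ref{mpc}). On $\mathcal P_t$, the function $C$ is the objective of (\ref{mpc}) plus the cost already incurred, which is a constant. Thus, the controller minimizes $C$ over $\mathcal P_t$. We compare the following two sequences of length $t+N$:
\begin{itemize}
\item $p_t$, the minimizer chosen at time $t$, which ends at $z_t$;
\item $q_t=(u_0^{j-1},\ldots,u_{t+N-1}^{j-1})$, from the previous iteration.
\end{itemize}

\section{Theoretical Properties}
We use the following assumptions.

\begin{assumption}\label{as:cert}
$V\ge0$ on $\mathcal X$, and $\mathcal S\cap\mathcal A=\emptyset$.
\end{assumption}
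\begin{assumption}\label{as:data}
$x_k^{j-1}\in\mathcal S$ and $u_k^{j-1}\in\mathcal U$ for all $k\ge0$.
\end{assumption}
\begin{assumption}\label{as:inv}
$\pi(x)\in\mathcal U$ and $f(x,\pi(x))\in\mathcal S$ for all $x\in\mathcal S$.
\end{assumption}
\begin{assumption}\label{as:res}
There are a function $\delta_1$ and a constant $\delta_2$ such that
\begin{align}
r(x,\pi(x))&\le\delta_1(x),\quad\forall x\in\mathcal S,\\
r(x_k^{j-1},u_k^{j-1})&\ge-\delta_2,\quad\forall k\ge0.
\end{align}
\end{assumption}

All four are taken from \cite{HHKT}. Assumptions~\ref{as:cert}, \ref{as:data}, and \ref{as:res} follow from Assumptions~5, 7, and 8 of that paper, together with its input constraint. For $j=1$, they concern $V^0$ and the initial trajectory, to which the proof in \cite{HHKT} also applies them. Assumption~\ref{as:inv} is not numbered in \cite{HHKT}. It is invoked in the proof of Theorem~1 there, and it justifies the last step of inequality (13), on which Theorem~3 there rests. Section~\ref{sec:exinv} shows that it cannot be omitted.

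\subsection{Recursive feasibility}
The usual candidates show that the paths $p_t$ are well defined.

\begin{theo}\label{th:feas}
Under Assumptions~\ref{as:cert}--\ref{as:inv}, problem (\ref{mpc}) is feasible for all $t\ge0$. Moreover, every $q_t$ is a path, $q_0\in\mathcal P_0$, and $(p_t,\pi(z_t))\in\mathcal P_{t+1}$.
\end{theo}
\begin{proof}
Every $q_t$ is a path by Assumptions~\ref{as:cert} and \ref{as:data}, so $q_0\in\mathcal P_0$. If $\mathcal P_t\ne\emptyset$, then $p_t$ begins with $u_0^j,\ldots,u_t^j$ and ends at $z_t\in\mathcal S\subseteq\mathcal X\setminus\mathcal A$. Assumption~\ref{as:inv} gives $(p_t,\pi(z_t))\in\mathcal P_{t+1}$, which completes the induction.
\end{proof}

\subsection{Performance cost}
We now prove the bound of \cite[Theorem~3]{HHKT}.

\begin{theo}\label{th:perf}
Under Assumptions~\ref{as:cert}--\ref{as:res}, the closed loop of (\ref{dynamics}) and (\ref{mpc}) satisfies
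\begin{align}\label{bound}
J^j\le J^{j-1}+\frac{\gamma^N(\delta_1^{j,\max}+\delta_2)}{1-\gamma},
\end{align}
where $\delta_1^{j,\max}=\sup_{t\ge0}\delta_1(z_t)$.
\end{theo}
\begin{proof}
We may assume that $\delta=\delta_1^{j,\max}+\delta_2$ is finite. Put $\Delta_t=C(p_t)-C(q_t)$. The minimizers cost no more than the candidates of Theorem~\ref{th:feas}. Hence $\Delta_0\le0$ and, by (\ref{append}) and Assumption~\ref{as:res},
\begin{align}\label{recursion}
\Delta_{t+1}&\le C(p_t,\pi(z_t))-C(q_t,u_{t+N}^{j-1})\notag\\
&\le\Delta_t+\gamma^{t+N}\delta.
\end{align}
Since $\ell\ge0$ and $0\le V\le c$ on $\mathcal S$, we obtain for every $T$
\begin{align}
\sum_{t=0}^{T-1}\gamma^t\ell(x_t^j,u_t^j)&\le C(p_T)=C(q_T)+\Delta_T\notag\\
&\le J^{j-1}+\gamma^{T+N}c+\delta\sum_{t=0}^{T-1}\gamma^{t+N}.
\end{align}
Letting $T\to\infty$ gives (\ref{bound}).
\end{proof}

In particular, $J^j\le J^{j-1}$ under these assumptions when both error bounds are zero. The proof does not need the continuity of $f$ and $\ell$, the equilibrium, the solvability of the infinite-horizon problem, or the nested terminal sets assumed in \cite{HHKT}.

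\begin{remark}
Optimality is used only against the candidates $q_0$ and $(p_t,\pi(z_t))$. As in suboptimal MPC \cite{SMR}, both theorems therefore hold for any solver that returns a feasible solution no more costly than the current candidate. In that case, the minimum in (\ref{mpc}) need not be attained. Also, Assumption~\ref{as:inv} is used only at the states $z_t$.
\end{remark}

\section{Examples}
The proof is complete, and this section only concerns the hypotheses. Both examples have $\gamma=1/2$, $\mathcal A=\emptyset$, $x_s=1$, and goal state $x_F=0$. Both satisfy Assumptions~1--8 of \cite{HHKT} with $\delta_1=\delta_2=0$. Here, the sets $\mathcal X_{\mathrm{safe}}$ and $\mathcal X_{\mathrm{unsafe}}$ of that paper are the terminal set and its complement, and the nesting of terminal sets is understood as non-strict inclusion.

\subsection{The bound can fail without invariance}\label{sec:exinv}
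Let $\mathcal X=\mathcal U=\{0,1,2,3\}$, $f(x,u)=u$, $N=1$, and $c=6$. Set
\[
\ell(0,0)=0,\quad \ell(1,2)=\ell(2,3)=1,\quad \ell(1,0)=5,
\]
and $\ell=10$ at all other points of $\mathbb Z^2$. Bilinear interpolation makes $\ell$ continuous on $\mathbb R^2$ and positive away from the origin. The infinite-horizon problem has a solution because $\mathcal X$ and $\mathcal U$ are finite. The certificates and policies are as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$x$&0&1&2&3\\
\midrule
$V^0(x)$&0&5&10&10\\
$\pi^0(x)$&0&0&0&0\\
$V^i(x)$, $i\ge1$&0&4&6&10\\
$\pi^i(x)$, $i\ge1$&0&2&3&0\\
\bottomrule
\end{tabular}
\end{center}
The terminal sets are $\{0,1\}$ and $\{0,1,2\}$, and both pairs satisfy $r(x,\pi(x))=0$ on $\mathcal X$. The input $0$ is always feasible and never increases the certificate, so condition (9e) of \cite{HHKT} holds as well.

Let iteration $0$ be $1\to0\to0\to\cdots$. Iteration $1$ repeats it, so $J^1=5$. In iteration $2$, the feasible inputs are $0,1,2$. The corresponding values of $\ell(x,u)+\gamma V^1(u)$ are $5,12,4$ at $x=1$ and $10,12,13$ at $x=2$. Thus, this iteration and all later ones follow $1\to2\to0\to0\to\cdots$.

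Each terminal set contains all the data collected up to its iteration. For $V^0$, the recorded transitions have residual zero. For $V^i$ with $i\ge1$, the pairs $(0,0)$, $(1,0)$, $(1,2)$, and $(2,0)$ have residuals $0$, $1$, $0$, and $4$. Hence $\delta_1=\delta_2=0$ is valid, and yet
\[
J^2=1+10/2=6>5=J^1.
\]
Of our assumptions, only Assumption~\ref{as:inv} fails, since $\pi^1$ sends the state $2$ out of the terminal set.

\subsection{Asymptotic stability can fail with invariance}
Theorem~2 of \cite{HHKT} asserts that $x_F$ is asymptotically stable under Assumptions~1--8 of that paper and the condition
\begin{align}\label{extra}
\delta_1(z_t)<\gamma^{-N}\ell(x_t^j,u_t^j),\quad\forall t\ge0.
\end{align}
Let $\mathcal X=\mathcal U=[-1,1]$, $f(x,u)=x+u$, $\ell(x,u)=|x|+2|u|$, and $c=2$, with any $N\ge1$. In every iteration, take $V(x)=2|x|$ and $\pi=0$. Let iteration $0$ move to the origin in one step and remain there. Then $\mathcal S=\mathcal X$ is invariant under $\pi$, and
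\[
r(x,u)=2|u|+|x+u|-|x|\ge|u|,\qquad r(x,0)=0.
\]
Thus, Assumptions~\ref{as:cert}--\ref{as:res} hold with $\delta_1=\delta_2=0$.

By (\ref{append}), we have $C(w)=V(x_s)+\sum_k\gamma^kr(\xi_k,w_k)$. The zero input sequence is therefore the unique minimizer of (\ref{mpc}), and letting the length tend to infinity shows that it also solves the infinite-horizon problem. For $j\ge1$, the closed loop stays at $x_s=1$, and (\ref{extra}) reads $0<2^N$. The same argument applies to every nonzero initial state. Hence the origin is not attractive, although all hypotheses of \cite[Theorem~2]{HHKT} hold.

\begin{remark}
The discrepancy comes from the discount. Let $W_t$ be $\gamma^{-t}$ times the optimal value of (\ref{mpc}), and put $\ell_t=\ell(x_t^j,u_t^j)$. Under Assumptions~\ref{as:cert}--\ref{as:res}, the inequality $C(p_{t+1})\le C(p_t,\pi(z_t))$ and (\ref{append}) give
\[
\gamma W_{t+1}\le W_t-\ell_t+\gamma^N\delta_1(z_t).
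\]
Condition (\ref{extra}) thus makes $\gamma^tW_t$ decrease, whereas $W_t=2$ for all $t$ in the example. If instead $\gamma^N\delta_1(z_t)\le\ell_t-(1-\gamma\rho)W_t$ for all $t$ and some fixed $\rho\in(0,1)$, the same inequality yields $\ell_t\le W_t\le\rho^tW_0$.
\end{remark}

\section{Summary and Future Direction}
We proved the performance bound of \cite{HHKT}, with its original constant and under hypotheses used in its original proof, from the identity (\ref{append}) and the recursion (\ref{recursion}). The examples show that invariance of the terminal set under the learned policy cannot be dropped, and that these hypotheses do not imply asymptotic stability. A natural next step is to train certificates for which both this invariance and a decrease condition that accounts for the discount can be verified.

\end{document}
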